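# How Much Noise Does Clustering by Exclusiveness Tolerate? Recovery Thresholds for TotDiffVal in a Planted Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract** The criterion TotDiffVal scores a classification of vegetation samples (relevés) into $M$ groups by the exclusiveness of the taxa to those groups. We ask whether its maximizer finds the true groups when there are some. We consider random tables with $m$ taxa and $n$ relevés of $M$ equally large types. Each taxon has constancy $p\in(0,1)$ in one type and, on average, $\lambda$ stray occurrences elsewhere. The table grows with $M$ and $p$ fixed. When $m\gg n$, the threshold for exact recovery is $\lambda=\ln\frac{4}{2-p}$ for $M=2$, and it is $\sqrt{8M}+o(1)$ as $M\to\infty$, whatever the value of $p$. When $\log n\ll m\ll n$, the threshold is $\ln 2$ for $M=2$, and recovery fails for every $M$ at any fixed $\lambda\ge1.6$. Finally, if $m\gg\log n$ and the stray probability $q\le p$ satisfies $q\min\{m,n\}\to\infty$, then with high probability every optimal partition consists of $M-1$ isolated relevés and one large group.

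## 1 Introduction

Vegetation types are recognized by their differential taxa, which occur in some groups of relevés and are missing from others. Monteiro-Henriques (2025) turned this principle into a numerical criterion, TotDiffVal, and compared it with other methods on synthetic and real data. Cerdeira and Monteiro-Henriques (2026) studied the complexity of maximizing it, and gave integer linear models for two groups and heuristics for any number of groups. On their *Taxus baccata* data, the certified optimum for two groups separates a single, species-rich relevé from all the others.

That outcome raises a question about the optimum itself. If a table does come from $M$ vegetation types, how many stray occurrences can it contain before the maximizer stops returning those types? The issue is acute for this criterion, since one occurrence cancels the absence of a taxon from a whole group, however large the group is.

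Such consistency questions have been studied for $k$-means (Pollard, 1981) and for network modularities (Bickel and Chen, 2009; Zhao et al., 2012). From the latter works we borrow the scheme of maximizing an expected criterion and then applying uniform concentration. Our model is a bipartite version of the stochastic block model of Holland et al. (1983). Recovery in such models by other methods is treated by Neumann (2018), Ndaoud et al. (2022) and Qing (2026). The tendency of cut criteria to isolate single objects is also well known (Shi and Malik, 2000). For TotDiffVal we know only of experimental evidence.

Let $A=[a_{ij}]$ be an $m\times n$ matrix, with $a_{ij}=1$ if taxon $i$ occurs in relevé $j$ and $a_{ij}=0$ otherwise. Let $S=(G_1,\dots,G_M)$ partition the relevés into nonempty groups of sizes $n_1,\dots,n_M$. Write $f_{ik}$ for the relative frequency of taxon $i$ in $G_k$, $e_i$ for the number of groups in which it occurs, and $z_i$ for the total size of the groups from which it is absent. Then

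$$\mathrm{DiffVal}_i(S)=\frac1{e_i}\sum_{k=1}^M f_{ik}\,\frac{z_i}{n-n_k}\in[0,1],\tag{1}$$

with value 0 for a zero row. TotDiffVal is the sum of these values over the taxa, and TDV is their mean.

In our model $n=MN$, and the true partition $S^*=(C_1,\dots,C_M)$ has $M\ge2$ *types* of $N$ relevés each. The rows are independent. Each taxon chooses a *home* type uniformly at random. It then occurs, independently, with probability $p\in(0,1)$ in each relevé of its home and with probability $q$ in each other relevé. Occurrences of the second kind are *strays*, and their mean number per taxon is

$$\lambda=q(M-1)N.$$

We fix $M$ and $p$, and let $N\to\infty$ with $m=m(N)$. We write *whp* for "with probability tending to 1", and we ignore the labels of the groups. *Recovery holds* if whp $S^*$ is the unique maximizer of TDV among the $M$-partitions. *Recovery fails* if whp $S^*$ is not a maximizer.

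**Theorem 1** *Let $\lambda>0$ be fixed and let $m/n\to\infty$.*

*a) For $M=2$, recovery holds if $\lambda<\ln\frac4{2-p}$. If $\lambda>\ln\frac4{2-p}$, whp every maximizer isolates one relevé.*

*b) For every $\varepsilon>0$ there is an $M_0$ such that, for all $M\ge M_0$ and all $p$, recovery holds if $\lambda\le\sqrt{8M}-\varepsilon$ and fails if $\lambda\ge\sqrt{8M}+\varepsilon$. At $\lambda=\sqrt{8M}+\varepsilon$, whp the largest group of every maximizer has between $(\frac12-\varepsilon)n$ and $(\frac12+\varepsilon)n$ relevés.*

*c) For all $M$ and $\lambda$, whp $S^*$ is the unique maximizer among the partitions into $M$ groups of equal size.*

The transition is thus abrupt. For large $M$, the optimum passes from the true partition to one that pools half of the relevés. With fewer taxa than relevés, the tolerance stays bounded as $M$ grows.

**Theorem 2** *Let $\lambda>0$ be fixed and let $m/\log n\to\infty$.*

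*a) Recovery holds if $M=2$ and $\lambda<\ln2$, and if $M\ge3$ and $\lambda<\ln\frac{2M}{M+1}$.*

*b) If also $m/n\to0$, recovery fails if $M=2$ and $\lambda>\ln 2$, and for every $M$ if $\lambda\ge1.6$.*

The last result covers, in particular, any fixed stray probability $q\in(0,p]$, however small.

**Theorem 3** *Let $m/\log n\to\infty$, and let $q=q(N)\le p$ satisfy $q\min\{m,n\}\to\infty$. Then whp every maximizer consists of $M-1$ single relevés and one group containing all the others.*

These failures are due to the criterion. On average, two relevés of the same type share $m(p-q)^2/M$ more taxa than two relevés of different types. By Hoeffding's inequality, thresholding these counts recovers $S^*$ whp whenever $m/\log n\to\infty$ and $p-q$ is bounded away from 0.

Section 2 bounds the expected criterion in terms of the group sizes alone. Sections 3 and 4 complete the proof of Theorem 1, using an extremal result proved in the Appendix. Theorems 2 and 3 are proved in Sections 5 and 6.

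## 2 The expected value of the criterion

We use the following consequence of the inequality of Hoeffding (1963) and the union bound.

**(H)** *For a non-random family of $e^{o(m)}$ uniformly bounded functions of a row, whp all their averages over the $m$ rows are within $o(1)$ of their expectations.*

If $m/n\to\infty$, this applies to TDV on all partitions at once. If $m/\log n\to\infty$, it applies to any $n^{O(1)}$ functions.

Let $e_i^{(k)}$ and $z_i^{(k)}$ be defined as $e_i$ and $z_i$, but disregarding $G_k$. Then

$$\mathrm{DiffVal}_i(S)=\sum_k f_{ik}\,\rho_{ik},\qquad \rho_{ik}=\frac{z_i^{(k)}}{(n-n_k)(1+e_i^{(k)})}\in[0,1].\tag{2}$$

The factor $\rho_{ik}$ depends only on the presence of the taxon in the groups other than $G_k$. It does not increase when a presence is added.

Until the end of Section 5, $\lambda$ is fixed. Put

$$x=\frac{\lambda}{M-1}=qN,\qquad w=e^{-x},$$
$$\sigma(t)=1-e^{-t},\qquad \varphi(t)=\frac{\sigma(t)}t,\qquad \beta(t)=\frac t{e^t-1}.$$

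The functions $\varphi$ and $\beta$ decrease from the value 1 at $t=0$. Moreover, $\beta'\ge-\frac12$ and $\beta(t)=1-\frac t2+\frac{t^2}{12}+O(t^4)$.

Let $n_{bk}=|C_b\cap G_k|$, and let $R_{bk}$ be the expectation of $\rho_{ik}$ for a taxon with home $C_b$. Given the home, $f_{ik}$ and $\rho_{ik}$ are independent. Hence, uniformly in $S$,

$$\Psi(S):=\frac Mp\,\mathbb E\,\mathrm{TDV}(S)=\sum_k\sum_b\frac{n_{bk}}{n_k}R_{bk}+o(1).\tag{3}$$

A *profile* is a vector $\nu\ge0$ with $\sum_{k=1}^M\nu_k=M$, representing the limits of the ratios $n_k/N$. It is *proper* if $D_k:=M-\nu_k>0$ for all $k$. We call group $k$ *small* if $\nu_k<1$, and *large* otherwise.

For a proper profile put $t_l=x\nu_l$. Let $X_1,\dots,X_M$ be independent 0/1 variables with means $\sigma(t_l)$, and let $B=\sum_lX_l$. Subscripts on $B$ indicate omitted terms, so that $B_{kl}=B-X_k-X_l$. Define $I_{kl}=\mathbb E\frac1{1+B_{kl}}$ and

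$$Q_k=\sum_{l\ne k}t_le^{-t_l}I_{kl},\qquad Q_k^h=\sum_{l\ne k,h}t_le^{-t_l}\,\mathbb E\frac1{2+B_{klh}}\le Q_k\quad(h\ne k).$$

If the $X_l$ are the presence indicators and the group sizes are proportional to $\nu$, the expectation of $\rho_{ik}$ is $Q_k/(xD_k)$. If $X_h$ is replaced by 1, it is $Q_k^h/(xD_k)$.

We have $te^{-t}=\beta(t)\sigma(t)$. Conditioning on $X_l=1$ in each term gives

$$\sum_{l\ne k}\sigma(t_l)I_{kl}=\mathbb P(B_k\ge1)=\sigma(xD_k),\qquad \sum_{l\ne k,h}\sigma(t_l)\,\mathbb E\frac1{2+B_{klh}}=1-\mathbb E\frac1{1+B_{kh}}.\tag{4}$$

In particular $Q_k\le1$. Finally, let

$$F(\nu)=\sum_{k\text{ large}}\frac{Q_k}{xD_k}+\sum_{k\text{ small}}\max_{h\neq k}\frac{Q_k^h}{xD_k}.$$

By (3) and (4), writing $\mathbf 1=(1,\dots,1)$,

$$\Psi(S^*)\to F_0:=F(\mathbf 1)=M\beta(x)\varphi(\lambda)=\frac M{M-1}\,(w+\dots+w^{M-1}).\tag{5}$$

**Lemma 4** *Let $S_N$ be a sequence of partitions with $n_k/N\to\nu_k$ for all $k$.*

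*i) If $\nu$ is proper, then $\limsup\Psi(S_N)\le F(\nu)$.*

*ii) If $\nu$ is not proper, then $\limsup\Psi(S_N)\le1$.*

*iii) If $\nu=\mathbf 1$ and $S_N\ne S^*$ for all $N$, then $\limsup\Psi(S_N)<F_0$.*

*Proof.* A taxon with home $C_b$ occurs in the groups $G_l$ independently, with probabilities

$$s_{bl}=1-(1-p)^{n_{bl}}(1-q)^{n_l-n_{bl}}.$$

Pass to a subsequence that attains the upper limit and along which all $s_{bl}$ and $n_{bl}/N$ converge. Since eventually $q\le p$, we have $\lim s_{bl}\ge\sigma(t_l)$.

If $\nu_k<1$, every type $C_b$ has a positive fraction of its relevés in some $G_h$ with $h\ne k$, and then $s_{bh}\to1$. Part i) follows from (3) and the monotonicity of $\rho_{ik}$.

If $\nu_M=M$, say, then $s_{bM}\to1$ for all $b$. Thus $R_{bk}\to0$ for $k\ne M$, which gives ii).

In case iii), every $R_{bk}$ has limit at most $F_0/M$. Since $S_N\ne S^*$ and the groups are nonempty, some type meets two groups. Along a further subsequence, fix $b$ and $k\ne h$ with $n_{bk}\ge N/M$ and $n_{bh}\ge1$. Then $\lim s_{bh}\ge\sigma(x)+pw$. When the taxon is absent from the remaining $M-2$ groups, a presence in $G_h$ lowers $\rho_{ik}$ from 1 to at most $\frac12$. Hence $\lim R_{bk}\le F_0/M-pw^{M-1}/2$. This term has limiting weight at least $1/M$ in (3). ∎

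Part iii) and (H) prove Theorem 1c). More generally, when $m/n\to\infty$, recovery holds if every sequence $S_N\ne S^*$ with a limiting profile has $\limsup\Psi(S_N)<F_0$. Indeed, let $S_N$ maximize $\Psi$ among the partitions other than $S^*$. Compactness of the set of profiles gives a positive gap below $F_0$, and (H) transfers it to TDV.

## 3 Case M = 2

Here $F_0=2w=2e^{-\lambda}$, $R_{b1}=1-s_{b2}$ and $R_{b2}=1-s_{b1}$. The profile $\mathbf 1$ is covered by Lemma 4. Consider a sequence with profile $(2-y,y)$, where $y<1$. Both types have a positive fraction of their relevés in $G_1$, so $R_{b2}\to0$.

If $y>0$, one type has $s_{b2}\to1$. The other makes up a fraction at most $1/(2-y)+o(1)$ of $G_1$. Therefore

$$\limsup\Psi\le\frac{w^y}{2-y}\le\max\{\tfrac12,w\},$$

because the middle expression is log-convex on $[0,1]$.

If $y=0$, then

$$\Psi=\tfrac12\left[(1-p)^{n_{12}}+(1-p)^{n_{22}}\right]+o(1).$$

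This tends to $1-p/2$ when $G_2$ is a single relevé. Otherwise it is at most $\frac12[1+(1-p)^2]+o(1)$.

Thus $S^*$ has limiting value $2e^{-\lambda}$, and the partitions that isolate one relevé have limiting value $1-p/2$. All other partitions stay below the larger of these two numbers by a positive constant. The two numbers are equal at $\lambda=\ln\frac4{2-p}$, and (H) gives Theorem 1a). ∎

## 4 Case of many groups

The constant 8 has a simple heuristic origin. Shrink $M-1$ of the true groups to a fraction $y$ of their size, and pool the relevés removed with the last group. Most taxa now occupy one extra group, a relative loss of about $1/(\lambda y)$. In return, the stray-free area per group hit by strays is multiplied by $\beta(xy)/\beta(x)\approx1+x(1-y)/2$. The exchange pays when $\lambda xy(1-y)>2$, which first happens at $y=\frac12$ and $\lambda^2\approx8M$.

The main task is to show that no partition becomes profitable earlier, even by an additive constant in $\lambda$. The following result, proved in the Appendix, does this. In this section, $o(1)$ and $O(\cdot)$ refer to $M\to\infty$, the limit in $N$ having already been taken.

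**Proposition 5** *Let $M\to\infty$ along a sequence, with $0<\lambda\le\sqrt{8M}+O(1)$. Let $\nu\ne\mathbf 1$ be proper profiles with $F(\nu)\ge F_0$. Then $\lambda\ge\sqrt{8M}-o(1)$ and $\max_k\nu_k=(\frac12+o(1))M$.*

We will also need the value of $F_0$ near the threshold. By (5) and the expansion of $\beta$,

$$MxF_0=\sigma(\lambda)\frac{M^2\beta(x)}{M-1},\qquad\text{and}\qquad \frac{M^2\beta(x)}{M-1}=M-\frac\lambda2+\frac53+o(1)\quad\text{if }\lambda\sim\sqrt{8M}.\tag{6}$$

### 4.1 Below the threshold

For large $M$ and $\lambda\le\sqrt{8M}+\varepsilon$, we have $F_0\ge M\beta(x)/(1+\lambda)>1$. For large $M$ and $\lambda\le\sqrt{8M}-\varepsilon$, Proposition 5 gives $F(\nu)<F_0$ for every proper $\nu\ne\mathbf 1$. Lemma 4 and (H) now give recovery. Since $F$ does not involve $p$, neither does the required lower bound on $M$.

### 4.2 Above the threshold

Let $\lambda\ge\sqrt{8M}+\varepsilon$, $r=\sqrt{2/M}$ and $y=r/x<\frac12$. Define $S^\circ$ by choosing $G_k\subset C_k$ of size $\lfloor yN\rfloor$ for $k<M$, and placing all other relevés in $G_M$. Thus $D_k=M-y$ for $k<M$, and $D_M=(M-1)y$.

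In the limit, a taxon with home $C_b$, $b<M$, occurs in $G_b$ and $G_M$, and it occurs in each other group with probability $\sigma(r)$. By (4), for $k\in\{b,M\}$ we have $R_{bk}\to Q/(xD_k)$, where

$$Q=\beta(r)\Big(1-\mathbb E\frac1{1+Y}\Big),\qquad Y\sim\mathrm{Bin}(M-2,\sigma(r)).$$

Also $R_{MM}\to\beta(r)\sigma((M-1)r)/(xD_M)\ge Q/(xD_M)$. Since

$$\mathbb E\frac1{1+Y}\le\frac1{(M-1)\sigma(r)}=\frac r2+\frac{r^2}4+O(r^3),$$

we get $Q\ge1-r+r^2/12-O(r^3)$. Using $y+1/y\ge\frac52$, we obtain, uniformly in $\lambda$,

$$Mx\lim_N\Psi(S^\circ)\ge Q\left[\frac{M(M-1)}{M-y}+\frac M{(M-1)y}\right]\ge Q\left[M+\frac32-\frac1M\right]\ge M-\sqrt{2M}+\frac53-o(1).$$

On the other hand, (6) and the monotonicity of $\beta$ give

$$MxF_0\le M-\sqrt{2M}-\frac\varepsilon2+\frac53+o(1).$$

Hence, for large $M$, whp $S^\circ$ beats $S^*$. This comparison of two partitions requires only $m\to\infty$.

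Finally, let $\lambda=\sqrt{8M}+\varepsilon$ with $M$ large. By Proposition 5 and Lemma 4, any sequence of partitions whose largest group has relative size outside $(\frac12-\varepsilon,\frac12+\varepsilon)$ has $\limsup\Psi\le F_0$. By (H), whp $S^\circ$ beats all such partitions. This completes the proof of Theorem 1. ∎

## 5 Tables with few taxa

When $m$ is small compared with $n$, a partition can adapt to the positions of the strays, so (H) no longer applies to all partitions at once.

*Proof of Theorem 2a).* For $1\le K\le M$, let

$$U_K=\mathbb E\,\frac{1-Y/(M-1)}{1+Y},\qquad Y\sim\mathrm{Bin}(K-1,1-w).$$

Since $K\,\mathbb E\frac1{1+Y}=1+w+\dots+w^{K-1}$, we have

$$KU_K=\sum_{h=0}^{K-1}\frac{Mw^h-1}{M-1},\qquad MU_M=F_0.$$

Let $\tau=0$ if $M=2$, and $\tau=\frac12$ otherwise. A taxon that occurs outside $G_k$ has $\rho_{ik}\le\tau$. The hypothesis on $\lambda$ says that

$$\Delta:=\frac{Me^{-\lambda}-1}{M-1}-\tau>0.$$

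Every summand of $KU_K$ is therefore at least $\tau+\Delta$. Hence $U_K>\tau$ and, reading $KU_K$ as 0 when $K=0$,

$$KU_K+(M-K)\tau\le F_0-\Delta\qquad(0\le K<M).\tag{7}$$

Fix an integer $L$ with $M(1-p)^L<\Delta/2$. Say that a type is *anchored* in $G_k$ if fewer than $L$ of its relevés lie outside $G_k$. For large $N$, a type is anchored in at most one group. Let $K$ be the number of groups in which some type is anchored. By (2),

$$\frac Mp\,\mathrm{TDV}(S)=\sum_k\frac1{n_k}\sum_{j\in G_k}T_j,\qquad T_j=\frac M{pm}\sum_ia_{ij}\rho_{ik}\quad(j\in G_k).$$

Let $j\in C_b\cap G_k$. We bound $a_{ij}\rho_{ik}$ by one of $n^{O(1)}$ functions of row $i$, so that (H) applies simultaneously to all $S$ and $j$. Taxa whose home is not $C_b$ contribute only $O(q)=o(1)$ to the expectations below.

Suppose $C_b$ is not anchored in $G_k$, and choose a set $Z\subset C_b\setminus G_k$ of $L$ relevés. Then

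$$a_{ij}\rho_{ik}\le a_{ij}\big(\tau+\mathbf 1[i\text{ is absent from }Z]\big),$$

so $T_j\le\tau+(1-p)^L+o(1)$.

Suppose $C_b$ is anchored in $G_k$. In each of the other $K-1$ groups with an anchored type, take the relevés of one such type. Each of these sets is a type with fewer than $L$ relevés removed, so there are $n^{O(1)}$ possibilities. Let $Y_i$ count the sets in which taxon $i$ occurs. Each set has at least $N-L$ relevés, and $n-n_k\le(M-1)N+L$. Hence

$$a_{ij}\rho_{ik}\le a_{ij}\,\frac{1-Y_i/(M-1)}{1+Y_i}+o(1).$$

Given the home $C_b$, the variable $Y_i$ is independent of $a_{ij}$ and tends in law to $\mathrm{Bin}(K-1,1-w)$. So $T_j\le U_K+o(1)$.

By (7), whp all partitions with $K<M$ have $\frac Mp\mathrm{TDV}\le F_0-\Delta/2+o(1)$. A partition with $K=M$ differs from $S^*$ in fewer than $ML$ relevés. There are $n^{O(1)}$ of these, so Lemma 4 iii) and (H) show that whp $S^*$ beats the others as well. ∎

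*Proof of Theorem 2b).* The expected total number of strays is $\lambda m=o(n)$, so whp only $o(n)$ relevés contain one. Starting from $S^*$, move all these relevés to $G_M$. Every relative frequency changes by $o(1)$.

A taxon with home $C_M$ now occurs only in $G_M$, so $\rho_{iM}=1$. A taxon with home $C_b$, $b<M$, occurs only in $G_b\cup G_M$, so $\rho_{ib}\ge\frac{M-2}{2(M-1)}-o(1)$. Whp the new partition therefore has

$$\frac Mp\,\mathrm{TDV}\ge1+\frac{M-2}2-o(1)=\frac M2-o(1).$$

Recovery fails if $F_0<M/2$. For $M=2$ this means $\lambda>\ln2$. For any $M$ and $\lambda\ge1.6$, equation (5) gives $F_0/M<\varphi(1.6)<\frac12$. ∎

## 6 Isolated relevés under heavy noise

*Proof of Theorem 3.* Let $\alpha_i=\sum_ja_{ij}$ and $\bar f=(p+(M-1)q)/M\ge p/M$. Whatever the home, $\alpha_i/n$ has mean $\bar f$ and variance at most $1/n$. So whp $\frac1m\sum_i|\alpha_i/n-\bar f|=o(1)$.

For distinct relevés $j_1,\dots,j_{M-1}$ and $l<M$, put

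$$W_l(i)=\frac{1-a_{ij_l}}{1+\sum_{h\ne l}a_{ij_h}}.$$

Let $\pi_{bh}=p$ if $j_h\in C_b$, and $\pi_{bh}=q$ otherwise. Then

$$\mathbb E\,W_l=\frac1M\sum_b\int_0^1(1-\pi_{bl})\prod_{h\ne l}(1-u\pi_{bh})\,du.$$

The integrand equals $(1-q)(1-uq)^{M-2}P_b$, where $P_b\in[0,1]$ and $\prod_bP_b$ does not depend on the types of the $j_h$. We have $\sum_bP_b\le M-1+\prod_bP_b$, with equality when all $j_h$ have the same type. Thus $\mathbb E\,W_l$ is largest in that case. Call this largest value $\Omega$, and note that $\frac{1-p}{M-1}\le\Omega\le1$.

Isolating $M-1$ relevés of one type, with the rest in $G_M$, gives $\rho_{iM}=\frac1{M-1}\sum_lW_l(i)$. Hence whp

$$\max_S\mathrm{TDV}(S)\ge\bar f\,\Omega-o(1).\tag{8}$$

Fix $\varepsilon\in(0,\frac12)$. The probability that $A$ has a zero submatrix with at least $\varepsilon m$ rows and $\varepsilon^2n$ columns is at most $2^{m+n}e^{-q\varepsilon^3mn}\to0$. So whp, in every partition, all but $M\varepsilon m$ taxa have $z_i\le M\varepsilon^2n$. By (1), the groups with $n_k\le(1-\varepsilon)n$ then contribute at most $2M\varepsilon$ to TDV in total. For small $\varepsilon$, (8) forces every maximizer to have a group, say $G_M$, with more than $(1-\varepsilon)n$ relevés.

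In such a partition, choose $j_h\in G_h$ for each $h<M$. Then

$$f_{iM}\le\frac{\alpha_i}{(1-\varepsilon)n},\qquad \rho_{iM}\le\sum_{l<M}\frac{n_l}{n-n_M}W_l(i).$$

Suppose that the largest of $G_1,\dots,G_{M-1}$, say $G_l$, contains a second relevé $j'$. Its weight in this sum is at least $1/(M-1)$. Moreover, $W_l(i)$ can be replaced by $(1-a_{ij'})W_l(i)$, whose expectation is smaller by at least $\frac{p(1-p)}{M(M-1)}$. Only $n^{O(1)}$ functions are involved, so (H) gives, for all such $S$,

$$\mathrm{TDV}(S)\le2M\varepsilon+\frac{\bar f}{1-\varepsilon}\Big(\Omega-\frac{p(1-p)}{M^3}\Big)+o(1).$$

For $\varepsilon$ small enough in terms of $M$ and $p$, this is below (8). ∎

## 7 Concluding remarks

In the planted model, the tolerance of TotDiffVal is a number of strays per taxon, and it stays bounded as the table grows. Any fixed positive error rate per entry eventually exceeds it.

This has two practical consequences. First, an optimum that isolates a relevé need not indicate an outlier or a lack of structure. In our model all relevés have the same expected richness, and the types are easy to find by other means. Second, the group sizes deserve attention. By Theorem 1c), when $m\gg n$, prescribing the correct sizes restores recovery for every fixed $\lambda$. Model 2 of Cerdeira and Monteiro-Henriques (2026) already computes an optimum for each size of the first group, and these solutions may be more informative than the best among them.

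Our results are asymptotic, and assume types of equal size and a common constancy. We have not determined the exact threshold for any individual $M\ge3$. The case $m/n\to\kappa\in(0,\infty)$ also remains open. There, Theorem 2a) and Section 4.2 place the transition between $\ln\frac{2M}{M+1}$ and $\sqrt{8M}+o(1)$.

## 8 Appendix

### 8.1 Profiles that compete with the true partition

Consider a sequence as in Proposition 5. Asymptotic notation refers to $M\to\infty$. We will prove that, after relabelling the groups,

i) $\lambda\sim\sqrt{8M}$, $\nu_M\sim M/2$ and, for large $M$, $\nu_k\le M^{3/4}$ for all $k<M$;

ii) $\max_{k<M}Q_k\le1-\sqrt{2/M}+(\frac16+o(1))/M$.

These statements imply the proposition. By i), $\sum_k\nu_k/D_k\to\frac12+1$. Using $Q_k^h\le Q_k\le1$ and ii),

$$MxF(\nu)\le\sum_kQ_k\Big(1+\frac{\nu_k}{D_k}\Big)\le M-\sqrt{2M}+\frac16+\frac32+o(1).$$

By (6), $MxF_0=M-\frac\lambda2+\frac53+o(1)$. So $F(\nu)\ge F_0$ gives $\lambda\ge\sqrt{8M}-o(1)$.

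To prove i) and ii), define for $c\in(0,1)$

$$g_c(t)=te^{-t}-c\,\sigma(t)=\sigma(t)\big(\beta(t)-c\big).$$

The identities (4) give

$$Q_k=c\,\sigma(xD_k)+\sum_{l\ne k}g_c(t_l)I_{kl},\tag{9}$$

$$Q_k^h=c\Big(1-\mathbb E\frac1{1+B_{kh}}\Big)+\sum_{l\ne k,h}g_c(t_l)\,\mathbb E\frac1{2+B_{klh}}.\tag{10}$$

In Lemmas 6 and 7 we take $c=\beta(x)$ and write $g=g_c$. Then $g\le0$ on $[x,\infty)$, and

$$0\le g(t)\le t(x-t)/2\qquad(0\le t\le x).\tag{11}$$

Let $J$ be the number of small groups, and put

$$\Gamma_+=\sum_{l\text{ small}}g(t_l),\qquad \Gamma_-=-\sum_{l\text{ large}}g(t_l),\qquad H=\sum_{l\text{ large}}(\nu_l-1)=\sum_{l\text{ small}}(1-\nu_l)\le J.$$

**Lemma 6** *For any $M$ and $\lambda>0$, a proper profile with $F(\nu)\ge F_0$ satisfies*

$$\max\Big\{(M-2)\Gamma_-,\ \ c\,\frac{M-1}M\,\frac{\lambda J}{\lambda+2}\Big\}\le V:=e^x\big[(M+1)\Gamma_++x^2J\big]+2xJ.$$

*Proof.* Let $\mu=\mathbb E\frac1{1+B}$ and $\mu_k=\mathbb E\frac1{1+B_k}$. We use four estimates.

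- We have $\mu\le\mu_k\le2\mu$ and $I_{kl}\ge\mu$.
- We have $\sum_k\mu_k\le(M+1)\mu$, because $\sum_k\frac1{1+B_k}\le\frac{M-B}{1+B}+1$.
- For small $l\ne k$ we have $I_{kl}\le e^x\mu_k$, because $\mu_k\ge\mathbb P(X_l=0)I_{kl}$.
- We have $\mu_k=\int_0^1\prod_{l\ne k}(1-u\sigma(t_l))\,du\ge\varphi(xD_k)$, because $1-u\sigma(t)\ge e^{-ut}$ for $u\in[0,1]$.

Substitute (9) in $\sum_kQ_k/(xD_k)$, and split the result into three parts.

The first terms of (9) give $c\sum_k\varphi(xD_k)$, to be compared with $F_0=cM\varphi(\lambda)$. For small $k$, $\varphi(xD_k)\le\varphi(\lambda)$. For large $k$, $\sigma(xD_k)\le\sigma(\lambda)$, so

$$\varphi(xD_k)-\varphi(\lambda)\le\varphi(xD_k)\frac{\nu_k-1}{M-1}\le2\mu\frac{\nu_k-1}{M-1}.$$

This part is therefore at most $F_0+2\mu xJ/\lambda$.

Next consider the terms with $l$ small. By (11), $\sum_{l\text{ small},\,l\ne k}g(t_l)\le\min\{\Gamma_+,\,x^2D_k/2\}$. Also,

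$$\frac1{xD_k}\le\frac1\lambda\Big(1+\frac{(\nu_k-1)^+}{D_k}\Big).$$

These terms thus total at most

$$\frac{e^x}\lambda\sum_k\mu_k\Big[\Gamma_++\frac{x^2}2(\nu_k-1)^+\Big]\le\frac{e^x\mu}\lambda\big[(M+1)\Gamma_++x^2J\big].$$

The first two parts together are at most $F_0+\mu V/\lambda$.

Each large $l$ appears for $M-1$ values of $k$, with coefficient $I_{kl}/(xD_k)\ge\mu/(xM)$. So the third part is at most $-\mu(M-2)\Gamma_-/\lambda$. Since $F_0\le F(\nu)\le\sum_kQ_k/(xD_k)$, the first bound follows.

For the second bound, discard all terms with $l$ large, and use (10) for each small $k$. Its terms with $l$ small are at most the corresponding terms of (9). Its first term is at most

$$c(1-\mu_k)=c\,\sigma(xD_k)-c\big(\mu_k-\mathbb P(B_k=0)\big).$$

For small $k$,

$$\mathbb P(B_k=1)=\mathbb P(B_k=0)\sum_{l\ne k}(e^{t_l}-1)\ge\lambda\,\mathbb P(B_k=0).$$

Hence $\mu_k\ge(1+\lambda/2)\,\mathbb P(B_k=0)$, and so $\mu_k-\mathbb P(B_k=0)\ge\mu\lambda/(\lambda+2)$. Dividing by $xD_k\le\lambda M/(M-1)$ and summing over the small groups gives

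$$F(\nu)\le F_0+\frac\mu\lambda\Big[V-c\,\frac{M-1}M\,\frac{\lambda J}{\lambda+2}\Big].\qquad∎$$

**Lemma 7** *Statement i) holds.*

*Proof.* Since $\nu\ne\mathbf 1$, we have $J\ge1$. Since $\lambda=O(\sqrt M)$, we have $c\to1$ and $x=o(\lambda/(\lambda+2))$. Also $V=(1+o(1))M\Gamma_++O(xJ)$. Lemma 6 and (11) give

$$(1-o(1))\frac{\lambda J}{\lambda+2}\le M\Gamma_+\le\frac{Mx^2}8J-\frac{Mx^2}2\sum_{l\text{ small}}\Big(\nu_l-\frac12\Big)^2.\tag{12}$$

In particular $\lambda(\lambda+2)\ge(8-o(1))M$. Hence $\lambda\sim\sqrt{8M}$ and $x^2\sim8/M$. Returning to (12), we find that $\Gamma_+\sim J/M$ and that the sum of squares is $o(J)$. By the Cauchy–Schwarz inequality, $H\sim J/2$. The other bound in Lemma 6 gives

$$\Gamma_-\le(1+o(1))J/M\le1+o(1).\tag{13}$$

We claim that, for large $M$,

$$-g(xv)\ge3(v-1)/M\qquad(1\le v\le M^{3/4}).\tag{14}$$

Fix $\eta>0$ with $\beta'\le-\frac25$ on $[0,\eta]$. If $xv\le\eta$, then $-g(xv)\ge\frac25\sigma(x)\,x(v-1)$, and $\frac25\sigma(x)x\sim\frac{16}{5M}$. If $xv>\eta$, then $-g(xv)\ge\sigma(\eta)(\beta(x)-\beta(\eta))$, which is bounded away from 0, while the right side of (14) tends to 0. This proves the claim.

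If no $\nu_l$ exceeded $M^{3/4}$, then (14) would give $\Gamma_-\ge3H/M\sim3J/(2M)$, contradicting (13). So we may assume $\nu_M>M^{3/4}$. Then $t_M\to\infty$ and $-g(t_M)\to1$.

By (13), $J\sim M$, and the other large groups contribute $o(1)$ to $\Gamma_-$. None of them can exceed $M^{3/4}$, as it would contribute $1-o(1)$. By (14), they contribute $o(M)$ to $H$. Since $H\sim M/2$, we conclude that $\nu_M\sim M/2$. ∎

**Lemma 8** *Statement ii) holds.*

*Proof.* Fix $\theta>\frac16$, and let $r=\sqrt{2/M}$. We now apply (9) with $c=1-\delta$, where $\delta=r-\theta/M=r(1-\theta r/2)$. Since $g_c'(t)=e^{-t}(\delta-t)$, the maximum of $g_c$ is $\gamma=e^{-\delta}-1+\delta$, and

$$M\gamma=1-\big(\theta+\tfrac13\big)r+O(r^2).$$

Let $k<M$, $Y=B_{kM}$ and $I=I_{kM}=\mathbb E\frac1{1+Y}$. By Jensen's inequality and i),

$$I\ge\frac1{1+xD_M}=\big(\tfrac12+o(1)\big)r.$$

For $l\ne k,M$ we have $I_{kl}\le\mathbb E\frac1{2+B_{klM}}+e^{-t_M}$. Moreover,

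$$\sum_{l\ne k,M}\frac1{2+B_{klM}}=\frac{M-2-Y}{2+Y}+\frac Y{1+Y}\le\frac M{2+Y}.$$

By concavity of $u\mapsto u/(1+u)$, we have $\mathbb E\frac1{2+Y}\le\frac I{1+I}$. Finally, $g_c(t_M)=-c+(t_M+c)e^{-t_M}$. Substituting these estimates in (9) gives

$$Q_k-c\le I\Big[\frac{M\gamma}{1+I}-c\Big]+O(Me^{-t_M}).$$

Uniformly in $k$, the bracket is at most

$$\big(-\theta-\tfrac13-\tfrac12+1+o(1)\big)r=\big(\tfrac16-\theta+o(1)\big)r.$$

The first term on the right is therefore at most a negative constant times $1/M$. It dominates the error term, because $t_M\sim\sqrt{2M}$. Thus, for large $M$, $Q_k\le1-r+\theta/M$ for all $k<M$. Since $\theta>\frac16$ was arbitrary, ii) follows, and Proposition 5 is proved. ∎
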